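# Tight bounds for finding Goldstein stationary points with probability one: weakly convex functions of large modulus in moderate and high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis, Drusvyatskiy, Lee, Padmanabhan, and Ye find a $(\delta,\epsilon)$-stationary point of an $L$-Lipschitz, $\rho$-weakly convex function on $\mathbb R^d$ with initial gap $\Delta$ by nesting three loops: descent, cutting planes, and bisection. We show that the costs of these loops must multiply for every algorithm that, like theirs, succeeds with probability one within a fixed query budget. Suppose that $\Delta/(\delta\epsilon)$ lies between a large constant and a fixed power of $L/\epsilon$, that $\delta\rho/\epsilon\ge (L/\epsilon)^5$, and that $d\gtrsim\log(L/\epsilon)+(\log\log(\delta\rho/\epsilon))^2$. Then the optimal budget is
$$\Theta\left(\frac{\Delta}{\delta\epsilon}\cdot d\log\Big(1+\frac{L^2}{d\epsilon^2}\Big)\cdot\log\frac{\delta\rho}{\epsilon}\right).$$
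In this range, their estimate is optimal up to a constant factor whenever $d\le L/\epsilon$. The hard functions have $\rho$-Lipschitz gradients, and the result extends to parallel queries.

# 1 Introduction

Goldstein's method [3] decreases a Lipschitz function $f$ on $\mathbb R^d$ through the steps
$$x_{t+1}=x_t-\delta\, g_t/\|g_t\|,$$
where $g_t$ is the shortest convex combination of subgradients taken within distance $\delta$ of $x_t$. It stops once $\|g_t\|\le\epsilon$, and $x_t$ is then called $(\delta,\epsilon)$-stationary. Suppose that $f$ is $L$-Lipschitz, that $f(0)-\inf f\le\Delta$, and that $f$ is $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. The cost of implementing the method depends on $d$ and on the ratios
$$N=\frac{\Delta}{\delta\epsilon},\qquad \kappa=\frac L\epsilon,\qquad R=\frac{\delta\rho}{\epsilon}.$$

Building on Zhang et al. [17], Davis et al. [1] showed that $\widetilde O(N\kappa^2)$ values and gradients suffice with high probability, even without weak convexity. For weakly convex functions, they gave a method that succeeds with probability one after
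$$O(N\cdot d\log\kappa\cdot\log R)\tag{1.1}$$
queries [1, Theorem 3.2]. It takes $O(N)$ descent steps, finds each step with $O(d\log\kappa)$ cuts, and finds each cut by bisection. Jordan et al. [6] used the same bisection to obtain a deterministic, dimension-free method for smooth functions.

The known lower bounds do not account for this product. Kornowski [7] proved that zero-respecting algorithms, including randomized ones, need $\Omega(N\kappa^2)$ queries on Lipschitz functions when $1\lesssim N\lesssim\kappa^2$. His construction has dimension $\Theta(N\kappa^2)$, far above the range in which cutting planes help. Deterministic algorithms need $\Omega(d)$ queries on Lipschitz functions [6, 15], and in fact exponentially many [2, 8], but those results place no bound on $\rho$. Lower bounds for weakly convex functions [10, 11] concern stationarity of the Moreau envelope. One might therefore hope to share a bisection among many cuts, or a cut among many descent steps.

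> *Must the costs of descent, cutting planes, and bisection multiply?*

We show that they must, in the following range of parameters. Allow $P$ parallel queries per round, so that $P=1$ is the usual model. Fix $A\ge1$, and suppose that, for a sufficiently large constant $C=C(A)$,
$$C\le N\le\kappa^A,\qquad R\ge\kappa^5,\qquad d\ge C\big(\log\kappa+\log^2(P\log R)\big).\tag{1.2}$$
Theorems 2.3 and 3.1 show that the least number of rounds in which an algorithm can succeed with probability one is
$$\Theta_A(\mathcal T),\qquad\text{where}\quad \mathcal T=N\cdot d\log\Big(1+\frac{\kappa^2}d\Big)\cdot\Big(1+\frac{\log R}{\log 2P}\Big).\tag{1.3}$$
For $P=1$ and $d\le\kappa$, this matches (1.1). For $P=1$ and $d\ge\kappa^2$, it reads $\Theta_A(N\kappa^2\log R)$. The factor $\log R$ can be the largest of the three, since (1.2) allows it to reach $e^{c\sqrt d}$. Within (1.2), parallel queries shorten only the bisection.

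Success with probability one is an essential assumption, since the high-probability estimate of [1] does not involve $\rho$. We make no claim about expected query counts. Our lower bound also leaves open fixed $d$, small $R$, and $N$ superpolynomial in $\kappa$.

The main idea is to disguise one function as another. Let $\psi$ be a nondecreasing, 1-Lipschitz function with a tiny range. Then $b+\psi(a-b)$ is uniformly close to $b$, but it has the gradient of $a$ wherever $\psi'=1$. The adversary takes $a$ to be a function that the algorithm already knows. It builds $\psi$ online so that about $\log R$ queries see only gradients of $a$, and only afterwards chooses a function $b$ that vanishes at those queries. This choice costs the adversary one cut. A separate construction chains many such games together while reusing coordinates.

Several ingredients have precedents. Answering with uninformative gradients comes from [6, 15]. Interpolating monotonically along a direction that avoids all differences of queries is the idea of [8]. Our cutting game is a batched relative of the classical one in [13], and its analysis borrows from Matoušek's lower bound for weak nets [18] and the freezing of constraints by Lovett and Meka [12]. Hidden corridors in a sloping background appear in [5, 16], and nested chains appear in [7].

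**Notation.** The norm is Euclidean, $\mathbb B_r(x)$ is an open ball, and $s_+=\max\{s,0\}$. We write $D_ef=\langle\nabla f,e\rangle$, which exists almost everywhere (a.e.) for Lipschitz $f$. We often use the fact that two Lipschitz functions have equal gradients at almost every point where their values agree.

# 2 Goldstein Descent with Cuts and Bisection

This section fixes the model and proves the upper bound in (1.3). The algorithm is essentially that of [1], with a sharper count of its cuts.

**Definition 1** (Goldstein stationarity). Set $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B_\delta(x)}\partial f(y)$, where $\partial f$ is the Clarke subdifferential. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$.

**Definition 2** (Probability-one complexity). A query returns $f(x)$, together with $\nabla f(x)$ if it exists. A round consists of at most $P$ simultaneous queries. Let $T^*$ be the least $T$ for which some randomized algorithm has the following guarantee. On every $L$-Lipschitz, $\rho$-weakly convex $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$, it outputs a $(\delta,\epsilon)$-stationary point within $T$ rounds with probability one.

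In this section we assume only that $N,\kappa,R\ge1$. The first lemma is a parallel form of [1, Lemma 3.9].

**Lemma 2.1.** *Suppose that $\|v\|=1$ and $f(x)-f(x-\delta v/2)\le\delta\epsilon/8$. Then $O(1+\log R/\log 2P)$ rounds produce, with probability one, a vector $g\in\partial_\delta f(x)$ with $\langle g,v\rangle\le\epsilon/3$.*

*Proof.* Maintain a segment $[y-hv,y]$ with $f(y)-f(y-hv)\le h\epsilon/4$, starting from $y=x$ and $h=\delta/2$. If we divide it into $P+1$ equal parts, one part inherits this property. Repeat until $h\le\epsilon/(48\rho)$.

Now draw $z$ uniformly from the ball of radius $\iota=h/(48\kappa)$ around $y-hv$. Then $z\in\mathbb B_\delta(x)$, and $g=\nabla f(z)$ exists almost surely. Weak convexity gives $\langle g,y-z\rangle\le f(y)-f(z)+\frac\rho2\|y-z\|^2$. Hence
$$h\langle g,v\rangle\le h\epsilon/4+2L\iota+2\rho h^2\le h\epsilon/3.\qquad\square$$

To count cuts, we use two classical facts. Grünbaum's inequality [4] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Šidák's inequality [14] states that the centered Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

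**Lemma 2.2.** *One can choose unit vectors $v_1,v_2,\dots$ adaptively so that the following holds. If each $v_i$ is answered by a vector $g_i$ with $\|g_i\|\le L$ and $\langle g_i,v_i\rangle\le\epsilon/3$, then after $O(d\log(1+\kappa^2/d))$ steps the convex hull of the answers contains a vector of norm at most $\epsilon$.*

*Proof.* Let $z_k$ be the shortest vector of $\operatorname{conv}\{g_1,\dots,g_k\}$.

If $d\ge\kappa^2$, choose $v_1$ arbitrarily and take $v_{k+1}=z_k/\|z_k\|$, as in [17]. While $\|z_k\|>\epsilon$, we have $\langle g_{k+1},z_k\rangle\le\|z_k\|^2/2$. Giving $g_{k+1}$ the weight $\|z_k\|^2/(8L^2)$ in a convex combination with $z_k$ shows that
$$\|z_{k+1}\|^2\le\|z_k\|^2-\|z_k\|^4/(16L^2).$$
Thus $O(\kappa^2)$ steps suffice.

If $d<\kappa^2$, let $\Omega_0$ be the closed ball of radius 2 around the origin. Write the centroid of $\Omega_{k-1}$ as $c_k=\|c_k\|v_k$, and set $\Omega_k=\{x\in\Omega_{k-1}:\langle g_k,x-c_k\rangle\ge0\}$. Suppose that $\|z_k\|>\epsilon$. Then $w=z_k/\|z_k\|$ satisfies $\langle g_i,w\rangle>\epsilon$ for $i\le k$, whereas $\langle g_i,c_i\rangle\le2\epsilon/3$. Therefore $\Omega_k$ contains $w+S$, where
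$$S=\{z:\ \|z\|_\infty\le1/(3\kappa),\ \ |\langle g_i,z\rangle|\le\epsilon/3\text{ for }i\le k\}.$$
By Šidák's inequality, $S$ has measure at least $0.99^{k+d}$ under $\mathcal N(0,(9\kappa)^{-2}I)$. Bounding the Gaussian density and applying Grünbaum's inequality gives
$$0.99^{k+d}\Big(\frac{\sqrt{2\pi}}{9\kappa}\Big)^d\le\operatorname{vol}\Omega_k\le(1-1/e)^k\Big(2\sqrt{\frac{2\pi e}d}\Big)^d.$$
Hence $1.5^k\le(30\kappa/\sqrt d)^d$, which proves the claim. $\square$

**Theorem 2.3.** *If $N,\kappa,R\ge1$, then $T^*=O(\mathcal T)$.*

*Proof.* At the current point $x$, generate directions by Lemma 2.2. If a direction $v$ satisfies $f(x-\delta v/2)<f(x)-\delta\epsilon/8$, move to $x-\delta v/2$ and restart. Otherwise, answer it using Lemma 2.1. Output $x$ once the answers certify stationarity. There are at most $8N$ moves. $\square$

# 3 A Matching Lower Bound

The rest of the paper proves the following theorem.

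**Theorem 3.1.** *For each $A\ge1$ there are constants $C,c>0$ such that (1.2) implies $T^*\ge c\mathcal T$. This remains true if $f$ is promised to have a $\rho$-Lipschitz gradient and a query at $x$ reveals $f$ on all of $\mathbb B_{L/\rho}(x)$.*

We work with Lipschitz functions and smooth them at the end. A *$\mu$-probe* of a function at $x$ returns its restriction to $\mathbb B_\mu(x)$. A *strategy* is a deterministic rule that assigns to every possible list of earlier answers the $P$ points to be probed next. These points must have rational coordinates, which will keep our families of hard functions countable.

Fix an integer $q\ge8$ and a real number $\ell\ge6$, and set
$$m=\min\{\lfloor q/4\rfloor,\lfloor\ell^2/16\rfloor\},\qquad J=1+\Big\lfloor\log_8\frac{\ell}{4\sqrt m}\Big\rfloor,\qquad M=mJ.$$
Then $M\ge2$ and
$$\frac q{48}\log\Big(1+\frac{\ell^2}q\Big)\le M\le\ell^2.\tag{3.1}$$
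The upper bound follows from $1+\log_8x\le x^2$ for $x\ge1$. For the lower bound, if $m=\lfloor\ell^2/16\rfloor$, then $M\ge\ell^2/32$. Otherwise $m\ge q/8$ and $1+\ell^2/q\le5\cdot64^J\le e^{6J}$.

The *cutting game* has $M$ moves. At move $i$, an opponent names a set $Z_i\subset\mathbb R^q$ of at most $\Gamma$ vectors. For each $z\in Z_i$, we answer with a vector $g_i(z)$ satisfying
$$\|g_i(z)\|\le\ell,\qquad\langle g_i(z),z\rangle=0.$$
We win if some $w$ with $\|w\|\le2$ satisfies $\langle g_i(z),w\rangle\ge1$ for all $i$ and all $z\in Z_i$.

**Lemma 3.2.** *If $4M\Gamma<e^{\sqrt q/12}$, there is a finite set of deterministic answering rules such that every deterministic opponent loses to one of them.*

The proof appears in Section 3.4.

## 3.1 Delaying a Single Descent Step

We first construct the disguising function $\psi$. The argument is a form of online order-preserving labeling.

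**Lemma 3.3.** *Fix $h\ge0$, $\lambda>0$, and an integer $K\ge0$. Suppose that real numbers arrive in $K$ rounds, at most $P$ per round. A deterministic rule can assign a value to each number before the next round, and afterwards extend these values to a nondecreasing, 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$ such that:*

1. *$\psi$ is the identity on $[-h-\lambda,h+\lambda]$;*
2. *$\psi$ has slope one on $[s-\lambda,s+\lambda]$ for each number $s$ that arrived;*
3. *$|\psi|\le h+3\lambda(7P)^K$.*

*Proof.* Divide the line into cells $[i\lambda,(i+1)\lambda]$. We will have $\psi(0)=0$ and slope zero or one on each cell. A *committed* cell has slope one. Initially, commit the fewest cells that cover $[-h-\lambda,h+\lambda]$.

A *gap* is a maximal run of uncommitted cells, and its length is its number of cells. Each gap has an integer *budget*, at most its length, which is the number of its cells that will eventually have slope one. Give both initial gaps the budget $(7P)^K$. We maintain that, after $k$ rounds, every gap has budget at least $\min\{\text{length},(7P)^{K-k}\}$.

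In round $k+1$, commit a cell containing each new number, along with its two neighbors. A gap whose budget equals its length splits into gaps with the same property. Any other gap has budget at least $7Pb$, where $b=(7P)^{K-k-1}\ge1$. Spend one unit on each newly committed cell in this gap, and give $\min\{\text{length},b\}$ to each resulting gap. The total is at most
$$3P+(3P+1)b\le7Pb.$$
Distribute the remainder among the resulting gaps without exceeding their lengths. This is possible because the old budget was at most the old length.

The values of $\psi$ on a committed cell are determined by the committed cells and budgets between it and the origin. Later rounds preserve these values, so they can be announced at once. After round $K$, spend each budget on any cells of its gap. Then $|\psi|\le h+2\lambda+\lambda(7P)^K$. $\square$

The next proposition makes each move of the cutting game after the first cost $K+1$ rounds. Set
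$$T_0=(M-1)(K+1),\qquad\mu_0=\frac1{400M\ell(7P)^K},$$
and assume that
$$4M(PT_0)^2<e^{\sqrt q/12}.\tag{3.2}$$

**Proposition 3.4.** *There is a countable family of $\ell$-Lipschitz functions $\Lambda:\mathbb R^q\to\mathbb R$ with two properties. First, each member has a vector $w$ with $\|w\|\le2$ and*
$$\Lambda(x+tw)\ge\Lambda(x)+t\qquad\text{for all }x\in\mathbb R^q,\ t\ge0.\tag{3.3}$$
*Second, for every strategy using $\mu_0$-probes, some member satisfies $|\Lambda|\le1/48$ on all balls probed in the first $T_0$ rounds.*

*Proof.* Given a strategy, we define an opponent in the cutting game with $\Gamma=(PT_0)^2$. Its first move is $Z_1=\{0\}$. Set $a_0(x)=\langle g_1(0),x\rangle$, $\lambda=2\ell\mu_0$, and $\eta=3\lambda(7P)^K$.

Divide the rounds into $M-1$ epochs of $K+1$ rounds. After epoch $i$, we will have an $\ell$-Lipschitz function $a_i$ that agrees with all answers so far and satisfies $|a_i|\le i\eta$ at all probed points.

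In epoch $i$, start Lemma 3.3 with $h=(i-1)\eta$. During the first $K$ rounds, handle a probe at $x$ by submitting $s=a_{i-1}(x)$ and returning the restriction of
$$a_{i-1}+\psi(s)-s.\tag{3.4}$$
Next, receive the points of round $K+1$. Let $X$ consist of these and all earlier probed points. Play $Z_{i+1}=X-X$, and define
$$b(y)=\max_{x\in X}\min_{x'\in X}\langle g_{i+1}(x'-x),y-x\rangle,\qquad a_i=b+\psi(a_{i-1}-b).$$
Answer round $K+1$ using $a_i$.

The function $b$ is $\ell$-Lipschitz, and it vanishes on $X$. Indeed, for $y\in X$, the choice $x'=y$ makes each minimum nonpositive, and the minimum for $x=y$ is zero. The map
$$\Phi(\alpha,\beta)=\beta+\psi(\alpha-\beta)$$
is nondecreasing in both arguments and satisfies $\Phi(\alpha+t,\beta+t)=\Phi(\alpha,\beta)+t$. It follows that $a_i=\Phi(a_{i-1},b)$ is $\ell$-Lipschitz.

For $x\in X$, the function $a_{i-1}-b$ stays within $\lambda$ of $a_{i-1}(x)$ on $\mathbb B_{\mu_0}(x)$. If $x$ was probed in an earlier epoch, part 1 of Lemma 3.3 gives $a_i=a_{i-1}$ on this ball. If it was probed in the first $K$ rounds of this epoch, part 2 shows that $a_i$ equals (3.4) there. Part 3 gives $|a_i|\le i\eta$ on $X$. This completes the induction.

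The opponent just described is deterministic. Choose a rule from Lemma 3.2 that defeats it, and let $\Lambda=a_{M-1}$. With the winning vector $w$, the function $a_0$ and all the functions $b$ satisfy (3.3), and $\Phi$ preserves that inequality. On the probed balls,
$$|\Lambda|\le M\eta+\ell\mu_0\le7/400<1/48.$$
Finally, $\Lambda$ is determined by the answering rule and a finite list of rational points, so only countably many functions arise. $\square$

## 3.2 Chaining Descent Steps

We now force a strategy to play many of these games in succession. The next definition is designed to be applied recursively. Set $\theta=1/288$.

**Definition 3** (Maze). Let $0<\mu\le r\le10^{-3}$. A *$(T,r,\mu,E)$-maze* in $\mathbb R^k$ consists of an $E$-Lipschitz function $B\ge0$ with $B(0)=0$, and a countable family $\mathcal F$ of $\ell$-Lipschitz functions $F:\mathbb R^k\to[0,1]$, such that:

- **(M1)** For every $F\in\mathcal F$ and every ball of radius $r$, there is a vector $e$ with $\|e\|\le E$ such that, a.e. on the ball, $D_eB\ge0$, and $D_e(B+F)\ge1$ where $F>0$.
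- **(M2)** For every strategy using $\mu$-probes, some $F\in\mathcal F$ satisfies $F\ge\theta$ on $\mathbb B_r(x)$ for every point $x$ probed in the first $T$ rounds.

Thus $B+F$ can be stationary only near $\{F=0\}$, and reaching that set takes more than $T$ rounds. In (M1), we also have $D_e(B+F)\ge0$ a.e. on the whole ball, because $\nabla F=0$ a.e. on $\{F=0\}$.

Passages in a maze will be located by hidden unit vectors, which we call *keys*. For a key $u\in\mathbb R^q$, define
$$\nu_u(y)=\tfrac14\min\{(\|y-u\|-\tfrac18)_+,\,4\},\qquad\beta(y)=(\|y\|-3)_+.$$

**Lemma 3.5.** *Let $r\le10^{-3}$.*

1. *There is a finite set $U$ of keys such that, given at most $e^{q/16}-1$ points, some $u\in U$ satisfies $\nu_u\ge1/12$ on the $r$-balls around all of them. We say that $u$ avoids these points.*
2. *For every key $u$ and ball $\mathbb B_r(y_0)$, there is $e$ with $\|e\|\le8$ such that $D_e\nu_u\ge0$ and $D_e\beta\ge0$ a.e. on the ball. Moreover, either $D_e\beta\ge1$ a.e. on the ball (the far case), or $D_e\nu_u\ge1$ a.e. on its intersection with $\{\nu_u>0\}$ (the near case).*

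*Proof.* Two independent uniform vectors in $\{\pm q^{-1/2}\}^q$ have inner product at least $1/2$ with probability at most $e^{-q/8}$. A union bound gives $\lfloor e^{q/16}\rfloor$ keys at pairwise distances greater than one. Each given point is within $1/2$ of at most one key. Some key is therefore farther than $1/2$ from all the points, and $(1/2-r-1/8)/4>1/12$.

For part 2, if $\|y_0-u\|\le1/10$, then $\nu_u$ vanishes on the ball and $e=0$ works. Otherwise, take $e=8(y_0-u)/\|y_0-u\|$. For $y$ in the ball, $e$ makes an angle of less than $\pi/3$ with $y-u$. The same holds for its angle with $y$ when $\|y\|\ge3$, since $\|y-(y_0-u)\|\le1+r$. This gives the sign conditions, and it gives the far case when $\|y_0\|\ge3+r$. If $\|y_0\|<3+r$, the truncation at 4 is inactive on the ball, and the near case holds. $\square$

**Lemma 3.6.** *Assume (3.2) and $PT_0\le e^{q/16}-1$. Then there is a $(T_0,10^{-3},\mu_0,3000)$-maze in $\mathbb R^{2q}$.*

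*Proof.* For $u\in U$ and $\Lambda$ from Proposition 3.4, set
$$B(y,\xi)=\beta(y),\qquad F(y,\xi)=\max\Big\{\frac{\nu_u(y)}{24},\ \min\Big\{\nu_u(y),\ \Lambda(\xi)+\frac1{16}\Big\}\Big\}.$$

For (M1), use the direction $(24e,w)$, with $e$ from Lemma 3.5 and $w$ from (3.3). All three terms of $F$ have nonnegative derivative. In the far case, $B$ has derivative at least one. In the near case, all three terms have derivative at least one where $\nu_u>0$, which is exactly where $F>0$.

For (M2), answer the given strategy using the function $(y,\xi)\mapsto\Lambda(\xi)+1/16$. This defines a strategy for probing $\Lambda$. Choose $\Lambda$ by Proposition 3.4, and then choose $u$ avoiding all the probed $y$-components. On each probed ball,
$$\nu_u/24\le1/24\le\Lambda+1/16\le1/12\le\nu_u,$$
so the answers agree with $F$. On the surrounding balls of radius $10^{-3}$, we have $F\ge\nu_u/24\ge\theta$. $\square$

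The next lemma multiplies the number of rounds by $n$. The new dimension does not depend on $n$, and the Lipschitz constant $\ell$ is unchanged.

**Lemma 3.7.** *Suppose that there is a $(T,r,\mu,E)$-maze in $\mathbb R^k$ with $E\ge3000$. Let $n\ge1$ be an integer with $6000n\le\ell$ and $nPT\le e^{q/16}-1$. Then there is an $\big(nT,\frac r{120n},\frac\mu{120n},3E\big)$-maze in $\mathbb R^{4k+4q+1}$.*

*Proof.* Write a point as $(t,y^0,\dots,y^3,\xi^0,\dots,\xi^3)$, with $t\in\mathbb R$, $y^i\in\mathbb R^q$, and $\xi^i\in\mathbb R^k$. Set $H=30n$ and $W=100H$. Let $\bar t$ be the projection of $t$ onto $[0,2H]$, and put
$$\tau_s=\bar t-10s,\qquad h_s=H-10s-12.$$
For $1\le s\le3n$, choose $u_s\in U$ and $F_s\in\mathcal F$. We evaluate $F_s$ at $\xi^{s\bmod4}$ and write $\nu_s=\nu_{u_s}(y^{s\bmod4})$. Set $\nu_{-1}=\nu_0=0$.

For $0\le s<3n$, the *corridor* $Q_s$ is the maximum of five terms:

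| Term | Formula |
|---|---|
| floor | $H-\bar t+\nu_s$ |
| door | $h_s+\max\{F_{s+1},\theta\nu_{s+1}\}$ |
| wall | $W(\nu_s-1/24)$ |
| entrance | $W(\nu_{s-1}-\tau_s)$ |
| end | $W(\tau_s-15)$ |

The wall conceals corridor $s$ from a strategy that does not know $u_s$. The door conceals the next key until the maze $F_{s+1}$ is solved. Define
$$G=\big(\min\{2H+\bar t,\,Q_0,\dots,Q_{3n-1}\}\big)_+,\qquad B'=|t-\bar t|+\sum_{i=0}^3\big(\beta(y^i)+B(\xi^i)\big).\tag{3.5}$$
We call $2H+\bar t$ the *background*.

There are countably many functions $G$. Each takes values in $[0,4H]$ and is $\ell$-Lipschitz, since $2W\le\ell$. The function $B'$ is nonnegative and $3E$-Lipschitz, with $B'(0)=0$. The new maze consists of $B'(4H\,\cdot)/(4H)$ and the functions $G(4H\,\cdot)/(4H)$. This rescaling preserves derivatives and rational points, and it divides radii by $120n$. We verify both conditions before rescaling.

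*Verification of (M2).* Divide the rounds into $n$ stages of $T$ rounds. At the start of stage $s$, suppose that $u_i$ and $F_i$ have been chosen for $i<s$. Define $G_s^F$ from (3.5) by deleting the corridors of index at least $s$ and replacing the door of corridor $s-1$ by $h_{s-1}+F(\xi^{s\bmod4})$.

Only $F$ is unknown in this formula, and a probe of $G_s^F$ can be computed from a probe of $F$. Continuing the given strategy with these answers therefore defines a strategy for the old maze. Choose $F_s$ by (M2), and run stage $s$ with $F=F_s$. Then choose $u_s$ avoiding the $y^{s\bmod4}$-components of all probes so far. For $s>n$, choose $F_s$ arbitrarily and $u_s$ avoiding the corresponding components of all probes.

Consider the $r$-ball around a probe from stage $s$. On this ball, $Q_i\ge W/24>4H$ for all $i\ge s$, and $F_s\ge\theta\ge\theta\nu_s$. Thus $G=G_s^{F_s}$ there, and the simulated run is the true run on $G$. Moreover, $G\ge h_{s-1}\ge18n\ge4H\theta$ on the ball, as required.

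*Verification of (M1).* Fix any choice of the $u_s$ and $F_s$, and a ball $\mathbb B$ of radius $r$. At a point where $G>0$, call the background or a corridor *active* if it equals $G$. A term of an active corridor is active if it also equals $G$. Since $G\le0.04W$, an active corridor satisfies
$$-0.04\le\tau_s\le15.04.\tag{3.6}$$
Call a point *forward* if it has an active floor with $\nu_s=0$ or an active entrance with $\nu_{s-1}=0$. Call it *backward* if the background or an end is active. These two kinds of points require opposite signs in the $t$-component of $e$.

*Claim: if $\mathbb B$ contains a forward point or meets $\{t\le0\}$, then it contains no backward point.*

If $\mathbb B$ meets $\{t\le0\}$, then $Q_0\le H$ on $\mathbb B$ and all ends are negative, which proves the claim in this case.

Suppose next that the entrance of corridor $s$ is active at $x\in\mathbb B$, with $\nu_{s-1}(x)=0$. Then $s\ge1$ and $\tau_s(x)\in[-0.04,0)$. No end is active on $\mathbb B$, since an active end requires $\bar t\bmod10\in(5,5.04]$. The wall, entrance, and end of corridor $s-1$ are negative on $\mathbb B$. Hence $Q_{s-1}\le H+1$, and the background is inactive as well.

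Finally, suppose that the floor of corridor $s$ is active at $x\in\mathbb B$, with $\nu_s(x)=0$. Then $Q_s(x)\le H$. Its floor and door never exceed $H+1$, and its other terms vary by at most $4Wr\le0.4H$ on $\mathbb B$. So the background is inactive on $\mathbb B$. Suppose that the end of some corridor $i$ were active at $x'\in\mathbb B$. Then $\tau_i(x')\in(15,15.04]$ and $G(x')\ge h_i$. At $x$, the floor of corridor $s$ dominates its door, so $\tau_s(x)\le12$. Together with (3.6), this forces $s=i+1$. At $x'$, the wall, entrance, and end of corridor $s$ are then negative, and its floor and door are at most $h_i-2$. Thus $Q_s(x')<G(x')$, a contradiction. The claim follows.

We now choose $e$. By (3.6), the corridors active somewhere on $\mathbb B$ lie among two consecutive ones. These involve at most four consecutive indices, which use distinct coordinate blocks. For each such index $s\in\{1,\dots,3n\}$, put 288 times the vector from Lemma 3.5 in its $y$-block, and the vector from (M1) for $F_s$ in its $\xi$-block. Put zero in unused blocks. For any $t$-component $e_t\in\{-1,0,1\}$,
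$$\|e\|^2\le1+4\cdot2304^2+4E^2\le9E^2.$$
Almost everywhere on $\mathbb B$, each $\beta(y^i)$ and $B(\xi^i)$ has nonnegative derivative along $e$. So do the relevant functions $\nu_s$ and $B(\xi^{s\bmod4})+F_s$.

If one of the keys is in the far case, take $e_t=0$. The corresponding term $\beta$ then gives $D_e(B'+G)\ge1$ a.e. where $G>0$, and $D_eB'\ge0$.

Otherwise, $D_e\nu_s\ge288$ a.e. where $\nu_s>0$. Take $e_t=-1$ if the hypothesis of the claim holds, and $e_t=1$ if it does not. In the first case $t<2H$ on $\mathbb B$, and in the second case $t>0$. In both cases, a.e. on $\mathbb B$,
$$D_e|t-\bar t|\ge0,\qquad D_e(e_t\bar t)\ge0,\qquad D_e\big(|t-\bar t|+e_t\bar t\big)=1.\tag{3.7}$$
In particular, $D_eB'\ge0$. Outside a null set, we check that $D_e(B'+G)\ge1$ according to the active term.

- At forward points $e_t=-1$, and at backward points $e_t=1$ by the claim. In either case (3.7) gives the inequality.
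- A floor with $\nu_s>0$, an entrance with $\nu_{s-1}>0$, and an active wall each have derivative at least 287.
- For a door with $\max\{F_{s+1},\theta\nu_{s+1}\}>0$, use (M1) for $F_{s+1}$ or the identity $288\theta=1$.

The remaining case is an active door with $F_{s+1}=\nu_{s+1}=0$. Then $G=h_s>0$, so $s<3n-1$. Comparison with the floor gives $\tau_s\ge12$, and outside a null set $\tau_s>12$. By (3.6), every term of $Q_{s+1}$ is then smaller than $h_s$, contradicting $G=h_s>0$. This case therefore occurs only on a null set. $\square$

## 3.3 Smoothing and Rescaling

We smooth with the Lasry–Lions regularization [9], whose constants do not depend on the dimension.

**Lemma 3.8.** *Let $\phi$ be $L$-Lipschitz, and set*
$$f(x)=\max_{\|a\|\le2L/\rho}\ \min_{\|b\|\le4L/\rho}\Big\{\phi(x+a+b)+\frac\rho4\|b\|^2-\frac\rho2\|a\|^2\Big\}.\tag{3.8}$$
*Then $f$ is $L$-Lipschitz, $\nabla f$ is $\rho$-Lipschitz, and $\inf\phi\le f\le\phi+L^2/(2\rho)$.*

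*Proof.* The Lipschitz bound on $f$ is immediate. The two inequalities follow by taking $a=0$ and $b=0$, respectively.

The norm constraints in (3.8) can be dropped, since a vector that violates one does worse than zero. Put $\chi(y)=\inf_z\{\phi(z)+\frac\rho4\|z-y\|^2\}$, so that $\chi-\frac\rho4\|\cdot\|^2$ is concave. The function $f+\frac\rho2\|\cdot\|^2$ is a supremum of affine functions, and hence is convex. Also,
$$f(x)-\frac\rho2\|x\|^2=\sup_y\Big\{\chi(y)-\frac\rho4\|y\|^2-\frac\rho4\|y-2x\|^2\Big\}$$
is concave, because the expression in braces is jointly concave. These two properties imply that $f$ has a $\rho$-Lipschitz gradient. $\square$

*Proof of Theorem 3.1.* All constants below depend only on $A$. By increasing $C$, we may assume that $N$ and $\kappa$ are as large as needed. Set
$$j=\lceil A\rceil+1,\qquad E=3000\cdot3^j,\qquad\ell=\frac\kappa{4E},\qquad q=\Big\lfloor\frac d{2\cdot7^j}\Big\rfloor,$$
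$$n=\Big\lfloor\frac1{120}\Big(\frac N{8000E}\Big)^{1/j}\Big\rfloor,\qquad K=\Big\lfloor\frac{\log R}{5\log7P}\Big\rfloor.$$
Then $n\ge1$ and $n^j=\Omega(N)$. Since $n\le\kappa^{1-1/j}$, we also have $\max\{6000n,E\}\le\ell$. The bounds $M\le q\log R$ and $K+1\le\log R$ give
$$4M(PT_0)^2\le4q^3(P\log R)^5,\qquad Pn^jT_0\le\kappa^Aq(P\log R)^2.$$
The dimension assumption in (1.2) therefore implies both (3.2) and $Pn^jT_0\le e^{q/16}-1$.

Apply Lemma 3.6, and then apply Lemma 3.7 $j$ times. Each application of the latter multiplies the dimension by at most 7. After adding unused coordinates, we obtain a $(T,r,\mu,E)$-maze $(B,\mathcal F)$ in $\mathbb R^d$ with
$$T=n^jT_0,\qquad r=10^{-3}(120n)^{-j}\ge\frac{8E}N,\qquad\mu=1000\mu_0r.$$
By (3.1) and the choice of $K$, we have $T=\Omega(\mathcal T)$.

Put $S=\Delta/(4\epsilon E)$. For $F\in\mathcal F$, define
$$\phi(x)=\tfrac\Delta2(B+F)(x/S),$$
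and let $f$ be given by (3.8). The Lipschitz constant of $\phi$ is at most $2\epsilon E(E+\ell)\le L$. Moreover, $f\ge0$ and $f(0)\le\Delta/2+L^2/(2\rho)\le\Delta$. We have thus defined a countable family of admissible functions with $\rho$-Lipschitz gradients. Using $M\le\ell^2$, $(7P)^K\le R^{1/5}$, and $R\ge\kappa^5$, we obtain
$$Sr\ge2\delta,\qquad S\mu\ge\frac{5\delta}{\ell^3R^{1/5}}>\frac{8\delta\kappa}R=\frac{8L}\rho,\qquad\frac{8L}\rho<\delta.\tag{3.9}$$

Suppose that an algorithm succeeds with probability one in fewer than $T$ rounds. Because our family is countable, some fixed value of its random seed succeeds on every member. Fix that seed.

For each query $x$, choose $\tilde x$ within distance $L/\rho$ of $x$ such that $\tilde x/S$ is rational. By (3.8) and (3.9), a $\mu$-probe of $F$ at $\tilde x/S$ determines $f$ on $\mathbb B_{L/\rho}(x)$. Treat the output $x^*$ as one more query. The algorithm has now become a strategy with at most $T$ rounds.

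Choose $F$ by (M2), so that $F>0$ on $\mathbb B_r(\tilde x^*/S)$. By (M1), some unit vector $v$ satisfies $D_v\phi\ge\Delta/(2SE)=2\epsilon$ a.e. on $\mathbb B_{2\delta}(\tilde x^*)$. Fubini's theorem and continuity give
$$\phi(z+tv)\ge\phi(z)+2\epsilon t$$
whenever $t\ge0$ and both points lie in this ball. By (3.8) and (3.9), the same inequality holds for $f$ at every $z\in\mathbb B_\delta(x^*)$ and all small $t\ge0$. Hence every $g\in\partial_\delta f(x^*)$ satisfies $\langle g,v\rangle\ge2\epsilon$. The output is not $(\delta,\epsilon)$-stationary, a contradiction. $\square$

## 3.4 Construction of the cuts: proof of Lemma 3.2

We obtain $w$ as the endpoint of a random walk with shrinking steps. Divide the $M$ moves into blocks $j=0,\dots,J-1$ of $m$ moves each, and put $\sigma_j=8^{-j}/\sqrt m$. Starting from $c_0=0$, a move $i$ in block $j$ sets
$$c_i=c_{i-1}+\sigma_ju_i,$$
where the unit vector $u_i$ is chosen as follows.

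Let $a=c_{i-1}-c_{jm}$ be the displacement so far in the current block. A vector $u_{i'}$ from an earlier block $j'$ is *frozen* if $|\langle u_{i'},a\rangle|\ge2^{j-j'}\sigma_j$. Let $V_i$ be the subspace orthogonal to $c_{i-1}$, to the earlier vectors of the current block, and to all frozen vectors. We take $u_i\in V_i$, so the vectors within each block are orthonormal and $\|a\|^2\le m\sigma_j^2$.

By Bessel's inequality, block $j'$ contains at most $m4^{-(j-j')}$ frozen vectors. Consequently,
$$\dim V_i\ge q-m-m/3\ge q/2.$$
Fix an orthonormal basis for each subspace in advance. Let $u_i$ be a signed sum of the basis vectors of $V_i$, divided by $\sqrt{\dim V_i}$. The signs come from row $i$ of a table in $\{\pm1\}^{M\times q}$. Each table defines one answering rule.

For $z\in Z_i$, let $p$ be the normalized component of $z$ orthogonal to $c_{i-1}$, with $p=0$ if that component vanishes. Answer with
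$$g_i(z)=\frac4{\sigma_j}\big(u_i-\langle u_i,p\rangle p\big).$$
This vector is orthogonal to $c_{i-1}$ and to $p$, and hence to $z$. Its norm is at most $4\sqrt m\,8^{J-1}\le\ell$.

Set $w=c_M$, so that $\|w\|\le\sum_j8^{-j}\le2$. Consider a vector $u_i$ from block $j$. Once it is frozen during block $j+l$, all remaining steps of that block are orthogonal to it. The displacement of that block along $u_i$ is therefore at most $(2^l+1)\sigma_{j+l}$ in absolute value. It follows that
$$\langle u_i,w-c_{i-1}\rangle\ge\sigma_j\Big(1-\sum_{l\ge1}\frac{2^l+1}{8^l}\Big)=\frac{11}{21}\sigma_j\ge\frac{\sigma_j}2.\tag{3.10}$$

Now fix a deterministic opponent and draw the table uniformly at random. Each vector $p$ used at move $i$ is determined by the rows before row $i$. For every $i'\ge i$ and $t\in\mathbb R$,
$$\mathbb E\big[e^{t\langle u_{i'},p\rangle}\ \big|\ \text{rows before }i'\big]\le e^{t^2/(2\dim V_{i'})}\le e^{t^2/q}.$$
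The squared step lengths from move $i$ onward sum to at most $2m\sigma_j^2$. Choose $\alpha>0$ with $\alpha^2=1/(4\sqrt{2m})$. Iterating the conditional estimate and applying the Chernoff bound shows that each of the events
$$|\langle u_i,p\rangle|>\alpha,\qquad|\langle w-c_{i-1},p\rangle|>\alpha\sigma_j\sqrt{2m}$$
has probability at most $2e^{-q\alpha^2/4}\le2e^{-\sqrt q/12}$.

There are at most $M\Gamma$ pairs $(i,z)$. By the hypothesis of the lemma, some table avoids all these events. For that table, (3.10) yields
$$\langle g_i(z),w\rangle=\langle g_i(z),w-c_{i-1}\rangle\ge\frac4{\sigma_j}\Big(\frac{\sigma_j}2-\alpha^2\sigma_j\sqrt{2m}\Big)=1$$
for all $i$ and all $z\in Z_i$. The corresponding rule wins. $\square$
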